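# Hyperparameter Transfer and Memory Formation in Softmax Dense Associative Memories Trained by Online SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Holtzman, Krotov and Hanin recently proposed hyperparameter transfer rules for Dense Associative Memories (DenseAMs). They left open the case of softmax networks trained by SGD, where the softmax localizes and training becomes unstable. We prove that the localized phase has a scaling limit of its own, in which the network learns to store its data.

We treat the bias-free softmax DenseAM with linear input map. It is trained from Gaussian initialization on a denoising loss, with batch size one, learning rate at most one and a fixed number of epochs. The data are $P$ Gaussian patterns in dimension $N$, observed with a fresh jitter that may vanish polynomially in $N$. The width $K\ge P$ is comparable to $P$ and polynomial in $N$. For inverse temperatures in an explicit polynomial range, we compute the limiting loss at all but a vanishing fraction of the steps. This yields learning rate transfer for the median loss on finite grids that avoid one explicit critical rate.

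Below the critical rate, almost every pattern acquires its own hidden unit, even when $K=P$. Once a vanishing fraction of oversized rows is deleted, these patterns have basins of attraction of radius of order $\sqrt N$. Above the critical rate, only $o(K)$ units are ever used. For $K\asymp N$ and fixed jitter, the temperature exponent is sharp.

## 1 Introduction

Hyperparameter (HP) transfer means choosing a parameterization in which settings tuned on a small model remain good on a large one. Most such parameterizations descend from $\mu$P [1]. Proofs that they work are scarce. Hayou [2] established convergence of the optimal learning rate for linear MLPs, with the dataset and the number of steps held fixed. Bordelon and Pehlevan [3] used dynamical mean field theory to describe linear networks whose width and data grow together.

For DenseAMs [4] there is a second question, namely whether the trained network is a memory at all. The softmax DenseAM has exponential capacity when the patterns are written into its rows by hand [5, 6]. Analytical work on learning often uses Hebbian rules [7], while experiments indicate that a denoising objective can find suitable rows [8]. We know of no proof that backpropagation from a random initialization stores a number of patterns comparable to the width of this network.

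Holtzman, Krotov and Hanin [9] began the study of HP transfer for the DenseAM $s_2W^\top\sigma[s_1Wg(x)+b]+c$. For softmax activations and proportional dimensions they propose Adam with $s_1=N^{-1/2}$ and $s_2=\sqrt K$, a choice designed to spread the softmax over all $K$ units. They give no rule for SGD, under which the softmax concentrates on a few rows and those rows receive very large updates.

In this article we work inside that localized phase. The network and the training step are

$$
f_W(y)=W^\top\operatorname{softmax}(\lambda Wy),\qquad W\leftarrow W-\eta\nabla_W\tfrac12\|f_W(y)-x\|^2. \tag{1.1}
$$

Here $W\in\mathbb R^{K\times N}$ starts with i.i.d. $\mathcal N(0,s^2)$ entries and $\eta\in(0,1]$. The target $x$ is one of $P\le K$ Gaussian patterns plus a jitter of size $\nu$, and $y$ is a noisy copy of $x$. The gradient includes both occurrences of $W$, and nothing is clipped or normalized. Under the size, jitter and temperature conditions (2.2)–(2.3), and for a fixed number of epochs, we prove the following.

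- **A critical learning rate.** Let $\eta_c=2s^2/(s^2+1+\nu^2)$. For $\eta<\eta_c$, SGD matches almost all patterns to distinct hidden units. After $o(K)$ long rows are deleted, each matched pattern has a basin of radius of order $\sqrt N$. For $\eta>\eta_c$, training collapses onto $o(K)$ units. The number of patterns may be any power of $N$ (Theorem 1).

- **Exact loss curves and transfer.** In both phases, the loss at all but a vanishing fraction of steps has a closed-form limit that does not involve $N,K,P$ or $\lambda$. The learning rate that minimizes the median loss over a finite grid avoiding $\eta_c$ therefore transfers (Corollary 2).

- **Limits on other scalings.** When $K,P\asymp N$ and $\nu>0$, the theorem covers $\lambda=N^b$ for every $b>-1/2$. For $b<-1/2$ nothing is learned (Proposition 3). With the scales of [9] and no biases, a single row of ordinary size forces most patterns to lie within distance $\log^2N$ of a point from which retrieval fails (Proposition 4).

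With a hard maximum in place of the softmax, (1.1) becomes competitive learning [10]. Unused units are a classical difficulty there, usually treated by penalizing frequent winners [11]. Below $\eta_c$, such a penalty arises from the row norms alone.

Our data form a Gaussian mixture, so results on mixtures are also relevant. Randomly initialized gradient EM can fail with exactly $P$ components [12], and it succeeds for well separated mixtures with order $P\log P$ components [13]. For many components, the analysis of gradient descent on a diffusion loss in [14] needs a warm start. Those guarantees allow general separated means and give finer accuracy. Ours uses random means, but needs neither extra units nor a data-dependent start. A different matching mechanism, driven by vanishing initialization in tensor models, is analyzed in [15].

**Organization.** Section 2 gives the parameterization and the main results. Section 3 uses the energy function to examine the scaling $s_2=\sqrt K$. Section 4 outlines the proof of Theorem 1, and the appendices contain the full arguments.

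## 2 HP Transfer Prescription for Softmax DenseAMs

### 2.1 Parameterization

Let $\omega_k,\ \xi^\mu,\ \zeta^{\mu,e},\ \epsilon^{\mu,e}$ be independent $\mathcal N(0,I_N)$ vectors, for $k\le K$, $\mu\le P$ and $e\le E$. The rows of $W_0$ are $w_k=s\omega_k$. Epoch $e$ presents the samples

$$
x^{\mu,e}=\xi^\mu+\nu_N\zeta^{\mu,e},\qquad y^{\mu,e}=x^{\mu,e}+\sigma\epsilon^{\mu,e},\qquad \mu=1,\dots,P, \tag{2.1}
$$

in an independent, uniformly random order. One step of (1.1) is taken on each sample, so there are $T=EP$ steps. We write $\mu_t,x_t,y_t$ for the data of step $t$, and

$$
\mathcal L_t=N^{-1}\|f_{W_{t-1}}(y_t)-x_t\|^2
$$

for the loss on the new sample before the update.

The constants $s,\sigma>0$, $\eta\in(0,1]$, $E\ge1$ and $a\in(0,1/4]$ are fixed, and $a$ may be arbitrarily small. As $N\to\infty$ we assume

$$
N^a\le P\le K\le\min\{P/a,\ N^{1/a}\},\qquad N^{-1/4}\le\nu_N\to\nu\in[0,\infty), \tag{2.2}
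$$

$$
\nu_N^{-3}\,N^{a-1/2}\max\{1,K/N\}\le\lambda\le N^{1/a}. \tag{2.3}
$$

For $\nu>0$ the task is to learn prototypes from examples. For $\nu=0$ it is memorization with a vanishing amount of data augmentation.

In the notation of [9], the model has $g=\mathrm{id}$, no biases, no centering, and

$$
s_1=s\lambda,\qquad s_2=s,\qquad \eta_W=\eta/s^2 .
$$

| $s_1$ | $s_2$ | $\eta_W$ | Outcome of SGD |
|---|---|---|---|
| $N^b,\ b<-1/2$ | $s$ | $\eta/s^2$ | no learning |
| $N^b,\ b>-1/2$ | $s$ | $\eta/s^2,\ \eta<\eta_c$ | one unit for almost every pattern |
| $N^b,\ b>-1/2$ | $s$ | $\eta/s^2,\ \eta>\eta_c$ | collapse onto $o(K)$ units |

**Table 1.** The phases for $P\le K$, both proportional to $N$, with $\nu>0$ and $\eta\le1$.

### 2.2 Storage and Transfer Theorems

Put $\chi=1+\nu^2$ and $A=4(s+1+\nu+\sigma)$, and define

$$
\eta_c=\frac{2s^2}{s^2+\chi},\qquad v_1=(1-\eta)^2s^2+\eta^2\chi,
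$$

$$
\ell_e(\eta)=\frac{2\nu^2}{2-\eta}+(1-\eta)^{2e}\Big(s^2+\chi-\frac{2\nu^2}{2-\eta}\Big). \tag{2.4}
$$

Note that $\eta<\eta_c$ is equivalent to $v_1<s^2$. We write "w.h.p." for "with probability tending to one". All $o(1)$ terms are uniform over steps, rows and patterns.

**Theorem 1.** *Assume (2.2)–(2.3) and $\eta\in(0,1]\setminus\{\eta_c\}$. There are constants $c,r>0$ such that the following hold w.h.p.*

*(a) Suppose $\eta<\eta_c$.*

1. *For all but $K^{1-c}$ steps, $\mathcal L_t=\ell_e(\eta)+o(1)$, where $e$ is the number of epochs completed before step $t$.*
2. *At most $K^{1-c}$ rows of $W_T$ are longer than $2A\sqrt N$. Let $f$ be the network with these rows deleted. For all but $K^{1-c}$ patterns $\mu$, the iterates of $f$ from every point within $r\sqrt N$ of $\xi^\mu$ converge to one fixed point $x_*^\mu$. These fixed points are distinct, and*
$$N^{-1}\|x_*^\mu-\xi^\mu\|^2=\ell_E(\eta)-\nu^2+o(1).$$
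3. *If also $\nu_N\lambda\ge KN^{a-1/2}$, $K\ge(1+a)P$ and $2v_1<s^2$, then there are no exceptional steps, no exceptional patterns and no deleted rows.*

*(b) Suppose $\eta>\eta_c$. All but $K^{1-c}$ rows stay within $o(1)$ of their initial values throughout training. For all but $K^{1-c}$ steps, $\mathcal L_t=2\chi/(2-\eta)+o(1)$.*

The retrieval error in (a) is at most $(1-\eta)^{2E}(1+s^2)+\eta\nu^2+o(1)$. For any $s$, it can be made arbitrarily small by choices of $\eta$ and $E$ that do not depend on the size of the problem.

The theorem does not control the loss at the exceptional steps, so we score a run by a median.

**Corollary 2 (Transfer).** *Assume (2.2)–(2.3), and let $\mathcal G\subset(0,1]\setminus\{\eta_c\}$ be finite. For each $\eta\in\mathcal G$, the median of $\mathcal L_t$ over the last epoch converges in probability to*

$$
\mathcal L_\infty(\eta)=\begin{cases}\ell_{E-1}(\eta),&\eta<\eta_c,\\ 2\chi/(2-\eta),&\eta>\eta_c.\end{cases}
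$$

*W.h.p., every minimizer of the median over $\mathcal G$ minimizes $\mathcal L_\infty$ over $\mathcal G$.*

*Proof.* The exceptional steps number $o(P)$, so they do not affect the limit of the median. A union bound over $\mathcal G$ gives the second claim. ∎

The function $\mathcal L_\infty$ does not depend on $N,K,P,\lambda$ or $\sigma$. It is at most $s^2+\chi$ below $\eta_c$ and larger than $s^2+\chi$ above it. For $\nu=0$ and $E\ge2$, the best grid point is the largest one below $\eta_c$, if there is one.

The next result, proved in Appendix E, shows that the exponent $-1/2$ in (2.3) is sharp in the proportional regime.

**Proposition 3.** *Let $K,P\asymp N$, $\nu_N\to\nu$ and $0\le\lambda\le N^{-1/2-a}$. W.h.p., every row moves by $O(1)$ in Euclidean norm, and $\mathcal L_t=\chi+o(1)$ for all $t\le T$. This is the loss of the zero predictor.*

## 3 Dynamics and Energy of the DenseAM

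Inference in a DenseAM iterates the network, and each iteration lowers an energy. We use this to explain why we replace $s_2=\sqrt K$ by a constant. Consider the proportional softmax scaling of [9] without biases,

$$
F(x)=\sqrt K\,W^\top\operatorname{softmax}\big(Wg(x)/\sqrt N\big),\qquad g\in\{\mathrm{id},\tanh\}.
$$

For the centered model, $W$ stands for the centered matrix.

**Proposition 4.** *Let $K,P\asymp N$ and fix $A_0\ge1$. There is $c>0$ such that, w.h.p. over the patterns, the following holds simultaneously for all $W$ having a row $w$ with*

$$
\|w\|_1\ge N/A_0,\qquad\|w\|_2\le A_0\sqrt N .
$$

*For all but $O(P/\log^2N)$ patterns, there is a point $x_0$ with $\|x_0-\xi^\mu\|\le\log^2N$ such that $\|F^n(x_0)\|\ge c\sqrt N\log N$ for all $n\ge1$.*

The patterns have norm about $\sqrt N$, so this orbit never comes back near any of them. With $A_0=4$, the hypothesis holds w.h.p. whenever some row remains within $\sqrt N/2$ of its standard Gaussian initialization, whatever the optimizer. The proposition concerns worst-case perturbations. It does not contradict the transfer of the one-step loss observed in [9].

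*Proof.* Define

$$
\Lambda(z)=\sqrt{KN}\log\sum_k\exp(w_k\cdot z/\sqrt N),\qquad\Phi(z)=\sum_i\int_0^{z_i}g^{-1}(u)\,du,
$$

and let $\mathcal E=\Phi-\Lambda$. Both $\Lambda$ and $\Phi$ are convex, and $\tfrac12\|g(x)\|^2\le\Phi(g(x))\le\|x\|^2$. Write $x_n=F^n(x_0)$ and $g_n=g(x_n)$.

We have $x_{n+1}=\nabla\Lambda(g_n)$, and $g_{n+1}$ minimizes $\Phi(z)-x_{n+1}\cdot z$. Convexity of $\Lambda$ then gives $\mathcal E(g_{n+1})\le\mathcal E(g_n)$, as in the concave-convex procedure [16]. The entropy of the softmax is at most $\log K$, so $\Lambda(g_n)\le x_{n+1}\cdot g_n+\sqrt{KN}\log K$. Also $\Lambda(z)\ge\sqrt K\,w\cdot z$. Therefore

$$
\sqrt K\,w\cdot g_0-\|x_0\|^2\le-\mathcal E(g_0)\le-\mathcal E(g_n)\le\tfrac12\|x_{n+1}\|^2+CN\log N. \tag{3.1}
$$

W.h.p. all patterns have norm at most $2\sqrt N$. The matrix with columns $g(\xi^\mu)$ has independent centered sub-Gaussian entries, so its operator norm is $O(\sqrt N)$ w.h.p. [17, Theorem 4.4.5]. Hence $\sum_\mu(w\cdot g(\xi^\mu))^2\le CN^2$. All but $O(P/\log^2N)$ patterns therefore satisfy $|w\cdot g(\xi^\mu)|\le\sqrt N\log N$.

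For such a pattern, take $x_0=\xi^\mu+N^{-1/2}(\log^2N)\operatorname{sign}(w)$. By Cauchy–Schwarz, the coordinates with $|\xi_i^\mu|>4A_0^2$ contribute at most $N/(2A_0)$ to $\|w\|_1$. On the other coordinates $g'$ is bounded below along the perturbation, and $g$ is increasing everywhere. So $w\cdot g_0\ge c\sqrt N\log^2N$. Inserting this in (3.1) gives $\|x_{n+1}\|^2\ge cN\log^2N$ for all $n\ge0$. ∎

## 4 Deriving HP Transfer in the Localized Phase

### 4.1 Notation

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. There are *few* objects of a given kind if, for some $c>0$, their number is at most $K^{1-c}$ w.h.p. By (2.2), multiplying such a count by a power of $\log N$ preserves this property.

Let $p=\operatorname{softmax}(\lambda Wy)$ and $f=W^\top p$. As computed in [9], one step is

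$$
w_k\leftarrow w_k-\eta p_k(f-x)-q_ky,\qquad q_k=\eta\lambda p_k\,(w_k-f)\cdot(f-x). \tag{4.1}
$$

Put $L=\log^4N$. The *contenders* at step $t$ are the rows in

$$
\mathcal C_t=\{k:\ \lambda w_k\cdot y_t\ge\max_j\lambda w_j\cdot y_t-L\}.
$$

A step is *clean* if it has one contender, called its winner. Otherwise it is a *tie*. Let $J_t$ be the sum of $|\mathcal C_{t'}|$ over ties $t'\le t$.

A row is *fresh* until it is first a contender, and *touched* afterwards. It is *regular* until it first takes part in a tie, and *irregular* afterwards.

### 4.2 Approach to HP Transfer

**Clean steps.** Up to a negligible error, a clean step replaces the winner by $(1-\eta)w_k+\eta x$. This changes the squared norm of a fresh row from about $s^2N$ to about $v_1N$. An unseen pattern has Gaussian logits whose variances are proportional to these squared norms, so it selects from the longest large family of rows.

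If $v_1<s^2$, new patterns go to fresh rows, and each pattern later returns to its own row with a margin of order $N$. If $v_1>s^2$, used rows attract new patterns and are overwritten. This is the origin of $\eta_c$.

**Ties.** The main difficulty is that ties are far from small perturbations. Suppose two fresh rows share the softmax with weights $p$ and $1-p$. Then (4.1) gives

$$
q_k=\eta\lambda N\big(s^2p(1-p)(2p-1)+o(1)\big).
$$

So one step can multiply the norms of both rows by order $\lambda N\gg\sqrt N$. Such rows capture unrelated samples and may cause further ties.

We control this with an invariant. The jitter supplies, at each step, a direction that is present in the target $x$ and uncorrelated with the input $y$. The large term $q_ky$ does not act in these directions, and we show that they keep the rows linearly separated, however large $q_k$ is. A small translation of the input noise then turns any tie involving row $k$ into a clean win for $k$. This gives

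$$
\mathbb P(k\text{ ties}\mid\text{past})\le N^{-c}\,\mathbb P(k\text{ wins cleanly}\mid\text{past})+\text{negligible}.
$$

The translation step is in the spirit of winner-gap bounds in smoothed analysis [18]. Since the inequality holds row by row, clean wins shrink each row faster than ties inflate it. Appendix B proves this, and Appendices C and D treat the two phases.

## Conclusion

For the model (1.1) under (2.2)–(2.3), online SGD has an explicit scale-free limit in the localized phase. One relation between the initialization scale and the learning rate decides whether the network stores almost all of its data or leaves almost all of its units unused.

Our proof does not cover mini-batches, Adam, $g=\tanh$, $P>K$, a growing number of epochs, or exactly zero jitter. The exponent $c$ that we obtain tends to zero as $\eta\to\eta_c$, and the critical window remains open.

## Appendix A. Definitions and Gaussian estimates

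Set

$$
\delta_0=\frac1{\nu_N\lambda\sqrt N},\qquad J_*=N^{a/4}(1+\delta_0K),\qquad m=\lceil J_*\log^3N\rceil,\qquad\theta=\nu_NN^{-a/4}.
$$

Condition (2.3) gives $\delta_0\le\nu_N^2N^{-a}\min\{1,N/K\}$. Together with (2.2), this yields

$$
\delta_0\le CN^{-a},\qquad J_*\le K^{1-c},\qquad J_*\le2\nu_N^2N^{1-3a/4}. \tag{A.1}
$$

We call the vectors $\omega_k,\xi^\mu,\zeta^{\mu,e},\epsilon^{\mu,e}$ *atoms*. A *symbol* is a formal linear combination of atoms, written in bold. Symbols carry the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ for which the atoms are orthonormal. The linear map $\Xi$ evaluates a symbol in $\mathbb R^N$. For example, $\mathbf x_t=\boldsymbol\xi^{\mu_t}+\nu_N\boldsymbol\zeta_t$ and $\Xi\mathbf x_t=x_t$.

The first lemma is the restricted isometry property [19].

**Lemma A.1.** *W.h.p., all symbols $\mathbf u,\mathbf u'$ that together involve at most $4m$ atoms satisfy*

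$$
\big|N^{-1}\,\Xi\mathbf u\cdot\Xi\mathbf u'-\langle\mathbf u,\mathbf u'\rangle\big|\le\theta|\mathbf u||\mathbf u'|. \tag{A.2}
$$

*Proof.* For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix are within $\sqrt n+u$ of $\sqrt N$, except with probability $2\exp(-u^2/2)$ [20]. Take $u=C\sqrt{m\log N}$ and a union bound over the $N^{O(m)}$ sets of atoms. By (A.1), $\sqrt{m\log N/N}=o(\theta)$. ∎

Each input $y^{\mu,e}$ has law $\mathcal N(0,\varrho^2I_N)$ with $\varrho^2=1+\nu_N^2+\sigma^2$. Put $z(v)=\varrho\sqrt{2vN\log K}$.

**Lemma A.2.** *Let $y\sim\mathcal N(0,\varrho^2I_N)$, let $u_1,\dots,u_n$ be deterministic vectors, and fix $v,v',\alpha>0$.*

1. *If $n\le K$ and all $\|u_i\|^2\le vN$, then $\mathbb P(\max_iu_i\cdot y>z(v'))\le K^{1-v'/v}$.*
2. *Suppose $n\ge K^\alpha$, all $\|u_i\|^2\ge(v-o(1))N$, and all pairwise cosines are at most $2\theta$. If $v'<\alpha v$, then $\mathbb P(\max_iu_i\cdot y\le z(v'))$ is negligible.*

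*Proof.* The first claim is a union bound.

For the second we use Slepian's inequality [21]: increasing the correlations of standard Gaussian variables makes their maximum stochastically smaller. So the maximum of the standardized variables dominates $\sqrt{2\theta}\,G_0+\sqrt{1-2\theta}\max_iG_i$, where the $G_i$ are independent standard Gaussians. The event $\sqrt{2\theta}\,G_0<-1$ has negligible probability. For $v'/v<\alpha'<\alpha$,

$$
\mathbb P\big(\max_iG_i\le\sqrt{2\alpha'\log K}\big)\le\exp(-K^{\alpha-\alpha'-o(1)}),
$$

which is also negligible. ∎

**Lemma A.3.** *For each $t$, let $Q_t$ be a set of samples determined by the atoms and by the order of presentation before step $t$. Fix $R\ge0$. The expected number of steps at which $|Q_t|\le R$ and the presented sample lies in $Q_t$ is at most $ER(1+\log P)$.*

*Proof.* Given this information, the next sample is uniform among the $j$ samples that remain in the epoch. Sum $R/j$ over $j$ and over epochs. ∎

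## Appendix B. Control of ties

### B.1 Representing the rows by symbols

At step $t$, let $\bar p_t$ be $p$ restricted to $\mathcal C_t$ and renormalized. Let $\bar q_t$ be $q$ restricted to $\mathcal C_t$ if the step is a tie, and zero otherwise. Both are computed from the actual SGD trajectory.

Define symbols $\mathbf w_k$, arranged as the rows of $\mathbf W_t$, by $\mathbf w_k(0)=s\boldsymbol\omega_k$ and

$$
\mathbf W_t=M_t\mathbf W_{t-1}+\eta\,\bar p_t\mathbf x_t^\top-\bar q_t\mathbf y_t^\top,\qquad M_t=I-\eta\bar p_t\bar p_t^\top. \tag{B.1}
$$

Put $\bar w_k=\Xi\mathbf w_k$. Each $M_t$ has operator norm at most one. Only contenders change in (B.1), and a clean winner becomes exactly $(1-\eta)\bar w_k+\eta x_t$.

We fix a large constant $C_1$, then a large constant $C_2$, and put $h=\lceil C_2\log N\rceil$. Let $\Delta_k(t)$ equal $h$ if $k$ takes part in a tie at step $t$, $-1$ if $k$ wins cleanly, and $0$ otherwise. Define

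$$
H_k(0)=0,\qquad H_k(t)=\big(H_k(t-1)+\Delta_k(t)\big)_+ .
$$

Let $\mathcal F_t$ be generated by $W_0$ and by the indices and atoms of the first $t$ samples. Let $\tau$ be the first time $t\in\{0,\dots,T\}$ at which one of the following fails, with $\tau=\infty$ if none does.

- **(T1)** Inequality (A.2) holds for the atoms revealed by time $t$.
- **(T2)** $J_t\le J_*$.
- **(T3)** $\max_kH_k(t)\le\log^3N$.
- **(T4)** Before the update at step $t$, any two contenders are within distance $N^{C_1}$.

Condition (T1) bounds the norms of the initial rows and of the revealed samples by $A\sqrt N/2$.

**Lemma B.1.** *For $t<\tau$, each $\|w_k-\bar w_k\|$ is negligible, and*

$$
\|\bar w_k\|\le A\sqrt N\exp(\eta H_k/2). \tag{B.2}
$$

*At a clean step, the output $f$ differs negligibly from the winning row.*

*Proof.* We use induction on $t$. Before step $t$, all rows have norm at most $\exp(2\log^3N)$. The non-contenders have total softmax mass at most $K\exp(-L)$. Thus $p-\bar p$ remains negligible after multiplication by any fixed power of the row norms. The same holds for $w_k-f$ when $k$ is a clean winner. By (4.1), $q-\bar q$ is negligible.

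It follows that $W_t$ satisfies the evaluated form of (B.1) up to a negligible error. Since $\|M_t\|\le1$, these errors at most add up in Frobenius norm.

For (B.2), a clean win gives

$$
\|\bar w_k(t)\|\le\max\{A\sqrt N,\ (1-\eta/2)\|\bar w_k(t-1)\|\}.
$$

At a tie, (T4) gives $\|w_k-f\|\le N^{C_1}+1$ for each contender $k$. Then (4.1) and $\lambda\le N^{1/a}$ give $\|w_k(t)\|\le N^C(1+\|w_k(t-1)\|)$, with $C$ independent of $C_2$. A sufficiently large $C_2$ preserves (B.2). ∎

Next we discard old contributions. Put $D=\lceil\log^2N\rceil$. A clean step with winner $k$ is *forgotten* at time $t$ if the next $D$ steps at which $k$ is a contender have occurred by time $t$ and were all clean.

Unroll (B.1) as a sum of contributions from the initialization and from each step. The vector of coefficients of a forgotten step, across the $K$ rows, has norm at most $(1-\eta)^D$. Let $\hat{\mathbf w}_k$ be $\mathbf w_k$ with the forgotten steps removed. For $t<\tau$, both $|\hat{\mathbf w}_k-\mathbf w_k|$ and $\|\Xi\hat{\mathbf w}_k-w_k\|$ are negligible. The new symbols are sparse, as follows.

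- A regular row involves only $\omega_k$ and the samples of its last $D$ wins. Its symbol has norm at most $C$.
- The irregular rows involve only their own $\omega_k$ and the unforgotten steps at which one of them was a contender. Each such step is a tie, or is among the last $D$ wins of a row before a tie or before time $t$. There are at most $(2D+1)J_t$ such steps. Hence all irregular rows together involve at most $m$ atoms.

### B.2 The rows stay separated

**Lemma B.2.** *For $t<\tau$ and every $k$, there is an $\mathcal F_t$-measurable vector $u_k\in\mathbb R^N$ such that*

$$
\|u_k\|\le\frac C{\nu_N\sqrt N},\qquad u_k\cdot(w_k-w_j)\ge\frac12\quad\text{for all }j\ne k.
$$

*Proof.* Let $\Pi$ be the orthogonal projection of symbols onto the span of all $\boldsymbol\omega_j$ and all $\boldsymbol\zeta_i-(\nu_N/\sigma)\boldsymbol\epsilon_i$, where $i$ runs over steps. Then $\Pi\mathbf y_i=0$. The symbol $\Pi\mathbf x_i$ is orthogonal to every $\Pi\mathbf w_j(i-1)$, and its squared norm is $\gamma_0=\nu_N^2/(1+\nu_N^2/\sigma^2)$.

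By (B.1), the Gram matrix $\Gamma_i$ of the symbols $\Pi\mathbf w_j(i)$ therefore obeys

$$
\Gamma_0=s^2I,\qquad\Gamma_i=M_i\Gamma_{i-1}M_i+\eta^2\gamma_0\,\bar p_i\bar p_i^\top .
$$

The coefficients $\bar q_i$ do not appear here. Put $\gamma=\min\{s^2,\eta\gamma_0/2\}\ge c\nu_N^2$. If $\Gamma_{i-1}\succeq\gamma I$, then

$$
\Gamma_i\succeq\gamma(I-2\eta\bar p_i\bar p_i^\top)+\eta^2\gamma_0\,\bar p_i\bar p_i^\top\succeq\gamma I .
$$

So $\Gamma_t\succeq\gamma I$, and the Gram matrix of the $\Pi\hat{\mathbf w}_j$ is at least $\gamma I/2$.

Let $S$ consist of $k$ and the irregular rows. By the Gram bound, there is a symbol $\boldsymbol\phi$ in the span of $\{\Pi\hat{\mathbf w}_j:j\in S\}$ with

$$
|\boldsymbol\phi|\le C/\nu_N,\qquad\langle\boldsymbol\phi,\hat{\mathbf w}_j\rangle=1_{\{j=k\}}\quad(j\in S).
$$

Let $\mathcal A$ contain $\omega_j$ for $j\in S$, together with the three atoms of every unforgotten step at which a row of $S$ was a contender. Then $|\mathcal A|\le2m$, and $\boldsymbol\phi$ is supported on $\mathcal A$. Let $\Xi_{\mathcal A}$ be the restriction of $\Xi$ to these atoms, and put

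$$
u_k=\Xi_{\mathcal A}(\Xi_{\mathcal A}^\top\Xi_{\mathcal A})^{-1}\boldsymbol\phi .
$$

By (A.2), $u_k=N^{-1}\Xi\boldsymbol\phi'$ for a symbol $\boldsymbol\phi'$ supported on $\mathcal A$ with $|\boldsymbol\phi'|\le2|\boldsymbol\phi|$. This gives the norm bound. Moreover, $u_k\cdot\Xi\mathbf u=\langle\boldsymbol\phi,\mathbf u\rangle$ holds exactly for every $\mathbf u$ supported on $\mathcal A$. So $u_k\cdot\Xi\hat{\mathbf w}_j=1_{\{j=k\}}$ for $j\in S$, however long these rows are.

A row $j\notin S$ is regular, and the only atoms it can share with $\mathcal A$ are patterns $\xi^\mu$. The symbol $\boldsymbol\phi$ has no pattern component, so the part of $\hat{\mathbf w}_j$ on $\mathcal A$ contributes zero to $u_k\cdot\Xi\hat{\mathbf w}_j$. By (A.2), the rest contributes at most $C\theta/\nu_N=o(1)$ in absolute value. Replacing each $\Xi\hat{\mathbf w}_j$ by $w_j$ costs a negligible error. ∎

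### B.3 Ties are rare for each row

**Lemma B.3.** *Let $\delta=C\delta_0\log^5N$. On the event $\{\tau\ge t\}$, for every $k$,*

$$
\mathbb P(k\text{ ties at }t\mid\mathcal F_{t-1})\le\delta\,\mathbb P(k\text{ wins cleanly at }t\mid\mathcal F_{t-1})+\text{negligible}. \tag{B.3}
$$

*Proof.* Condition also on $x_t$. The noise $\epsilon_t$ is still standard Gaussian. Take $u_k$ from Lemma B.2 at time $t-1$, and let $u=5Lu_k/(\lambda\sigma)$. Then $\|u\|\le CL\delta_0$.

Adding $u$ to $\epsilon_t$ raises the logit of $k$, relative to every other logit, by at least $5L/2$. This translation therefore maps the event that $k$ is a contender into the event that $k$ wins cleanly.

The ratio of the Gaussian densities at $\epsilon$ and $\epsilon+u$ is $\exp(\epsilon\cdot u+\|u\|^2/2)$. It is at most $1+\delta$ unless $\epsilon\cdot u>\|u\|\log N$, an event of negligible probability. Hence

$$
\mathbb P(k\text{ is a contender})\le(1+\delta)\,\mathbb P(k\text{ wins cleanly})+\text{negligible}.
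$$

Subtract the probability of a clean win from both sides and average over $x_t$. ∎

**Proposition B.4.** *W.h.p., $\tau=\infty$.*

*Proof.* We show that each of (T1)–(T4) fails at time $\tau$ with probability $o(1)$. Lemma A.1 handles (T1).

For (T2), sum (B.3) over $k$ and $t$. The clean wins at a given step are disjoint events, so

$$
\mathbb E J_{\tau\wedge T}\le\delta T+\text{negligible}=o(J_*). \tag{B.4}
$$

Now apply Markov's inequality.

For (T3), note that $\delta h\to0$. On $\{\tau\ge t\}$, inequality (B.3) gives

$$
\mathbb E[\exp(\Delta_k(t)/h)\mid\mathcal F_{t-1}]\le1+2\,\mathbb P(k\text{ ties})-\frac1{2h}\mathbb P(k\text{ wins cleanly})\le1+\text{negligible},
$$

where the probabilities are conditional on $\mathcal F_{t-1}$. The value $H_k(t)$ is the largest sum of $\Delta_k$ over an interval ending at $t$. Apply the exponential Markov inequality to each such sum, stopped at $\tau$. The failure probability is at most $2KT^2\exp(-\log^3N/h)$, which is negligible.

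For (T4), given $\mathcal F_{t-1}$ and $x_t$, the variable $(w_k-w_j)\cdot y_t$ has density at most $1/(\sigma\|w_k-w_j\|)$. Both rows can be contenders only if this variable lies in $[-L/\lambda,L/\lambda]$. The failure probability is thus at most $2TK^2L/(\lambda\sigma N^{C_1})$, which tends to zero for large $C_1$. ∎

In Appendices C and D, pathwise statements are made on the event $\{\tau=\infty\}$. On this event there are at most $J_*$ ties and at most $J_*$ irregular rows. At most $hJ_*$ clean steps are won by rows with $H_k>0$, since each such win lowers $\sum_kH_k$ by one. All these counts are few.

## Appendix C. Storage below the critical learning rate

Assume $\eta<\eta_c$. A pattern $\mu$ is *intact* if it has not yet been visited, or if all its visits were clean steps won by a single row $k(\mu)$ that has been a contender at no other step. Otherwise it is *spoiled*, and it remains so.

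Step $t$ is *good* if $\mu_t$ is intact after the step, and *bad* otherwise. A good step spoils no pattern. A bad step spoils at most $\mu_t$ and one further pattern per contender. So if there are few bad steps, there are few spoiled patterns.

### C.1 The first epoch

Choose $v_1<v<v'<v''<s^2$ and $\alpha<1$ with $v''<\alpha s^2$. Write $V_k=\|\bar w_k\|^2/N$.

In the first epoch, $(x_t,y_t)$ is independent of $\mathcal F_{t-1}$. So w.h.p. $|\bar w_k\cdot x_t|\le\|\bar w_k\|\log N$ before every update, for all $k$. A clean win then maps $V_k$ to

$$
(1-\eta)^2V_k+\eta^2\chi+o(1)(1+V_k).
$$

The limiting affine map has the fixed point $\eta\chi/(2-\eta)\le v_1<v$. Consequently, a clean win sends a fresh row to $V_k\le v$ and preserves the inequality $V_k\le v$. If $V_k>v$, it multiplies $V_k$ by at most $1-c$.

A touched row with $V_k>v$ must therefore be irregular. By (B.2) and (T3), each of its ties is followed by at most $C\log^3N$ clean wins with $V_k>v$ before its next tie. Hence few steps of this epoch are won by such rows.

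Let $t\le P-K^\alpha-J_*$. On $\{\tau\ge t\}$, at least $K^\alpha$ rows are fresh, and they satisfy the hypotheses of Lemma A.2(2) by (T1). Apply both parts of Lemma A.2 conditionally on $\mathcal F_{t-1}$. Except with probability

$$
K^{1-v'/v}+\text{negligible}, \tag{C.1}
$$

some fresh row has $\bar w_k\cdot y_t>z(v'')$, while every row with $V_k\le v$ has $\bar w_k\cdot y_t\le z(v')$. In that case no row with $V_k\le v$ wins.

By Markov's inequality, all but few steps of the first epoch are clean wins by fresh rows. These steps are good.

### C.2 Later epochs

If $\mu$ is intact after $e\ge1$ visits, then

$$
\mathbf w_{k(\mu)}=(1-\eta)^es\,\boldsymbol\omega_{k(\mu)}+\big(1-(1-\eta)^e\big)\boldsymbol\xi^\mu+\nu_N\sum_{i=1}^e\eta(1-\eta)^{e-i}\boldsymbol\zeta^{\mu,i}. \tag{C.2}
$$

No other row involves any of these atoms. At the next visit of $\mu$, inequality (A.2) gives $w_{k(\mu)}\cdot y_t\ge(\eta-o(1))N$. Any other row with $H_j=0$ has $|\hat{\mathbf w}_j|\le2A$ by (B.2) and (A.2), and its symbol is orthogonal to $\mathbf y_t$. It therefore has $|w_j\cdot y_t|=o(N)$.

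A bad step after the first epoch is thus one of the following:

1. a tie;
2. a clean win by a row with $H_j>0$;
3. a clean visit to a pattern that was already spoiled.

There are few steps of the first two kinds. To count the third, suppose that few patterns are spoiled at the start of an epoch. Let $U$ be the number of spoiled patterns still waiting for their visit in that epoch.

A step of the third kind removes one pattern from this set and adds at most one. Steps of the first two kinds add at most $(h+1)J_*$ patterns in total, and good steps add none. So $U\le K^{1-c}$ throughout the epoch, w.h.p. Lemma A.3 and Markov's inequality now show that there are few visits to spoiled patterns.

By induction over the $E$ epochs, there are few bad steps and few spoiled patterns in the whole run.

### C.3 Loss and retrieval

Consider a good step after $e$ completed epochs. The output differs negligibly from the evaluation of (C.2), which is also valid for $e=0$. By (A.2),

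$$
\mathcal L_t=(1-\eta)^{2e}(s^2+1)+\nu^2\Big(1+\eta^2\sum_{i=0}^{e-1}(1-\eta)^{2i}\Big)+o(1)=\ell_e(\eta)+o(1).
$$

This proves part 1 of Theorem 1(a).

A row longer than $2A\sqrt N$ has $H_k>0$ and is irregular, so few rows are deleted. Let $\mu$ be intact at time $T$. Its row $w=w_{k(\mu)}$ is retained. By (C.2) and (A.2),

$$
N^{-1}\|w-\xi^\mu\|^2=\ell_E(\eta)-\nu^2+o(1),\qquad\min\{w\cdot\xi^\mu,\ \|w\|^2\}\ge(\eta^2-o(1))N.
$$

Every other retained row satisfies $|w_j\cdot\xi^\mu|+|w_j\cdot w|=o(N)$ and $\|w-w_j\|\le4A\sqrt N$. Put $r=\eta^2/(16A)$. For every $y$ within $r\sqrt N$ of $\xi^\mu$ or of $w$, we obtain $(w-w_j)\cdot y\ge\eta^2N/2$.

On these two balls, the other rows have total softmax mass at most $K\exp(-\lambda\eta^2N/2)$. This is negligible, because $\lambda N\ge c\sqrt N$. Hence $\|f(y)-w\|$ is negligible there. So is the norm of the Jacobian of $f$, which is at most $\lambda\sum_jp_j\|w_j-w\|^2$.

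Thus $f$ maps both closed balls into the one around $w$ and is a contraction on it. The resulting fixed point $x_*^\mu$ is negligibly far from $w$. The rows of different intact patterns are nearly orthogonal and have norms of order $\sqrt N$, so their fixed points are distinct. This proves part 2.

Under the hypotheses of part 3, we have $\delta T\to0$. By (B.4), w.h.p. there are no ties, and so no rows are deleted. At least $aP\ge K^\alpha$ rows remain fresh throughout the first epoch, so (C.1) applies to all of its steps. Since $2v_1<s^2$, we may choose $v'>2v$, which makes (C.1) equal to $o(1/K)$. The first epoch then has no bad step w.h.p. By the list in Section C.2, neither does any later epoch. ∎

## Appendix D. Collapse above the critical learning rate

Assume $\eta>\eta_c$, so that $s^2<v_1\le\eta\chi/(2-\eta)$. Choose $\alpha<1$ and $s^2<v'<v''<\alpha v_1$, and let $n=\lceil K^\alpha\rceil$.

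After the first epoch, the input is no longer independent of the weights. We therefore prove a bound that is uniform over all forms the regular rows can take.

### D.1 Few rows are touched

For a regular row with $j\ge1$ wins, the symbol $\hat{\mathbf w}_k$ has the form

$$
(1-\eta)^js\,\boldsymbol\omega_k+\sum_{i=0}^{\min\{j,D\}-1}\eta(1-\eta)^i\,\mathbf x^{(i)}, \tag{D.1}
$$

where $j\le T$ and the $\mathbf x^{(i)}$ are distinct samples. There are at most $N^{CD}$ such symbols. Since $\langle\mathbf x^{(i)},\mathbf x^{(i')}\rangle\ge0$, each has squared norm at least

$$
\frac{\eta\chi}{2-\eta}-(1-\eta)^{2j}\Big(\frac{\eta\chi}{2-\eta}-s^2\Big)-o(1)\ge v_1-o(1).
$$

A *team* is a set of $n$ symbols of the form (D.1) with pairwise disjoint supports. There are at most $\exp(CnD\log N)$ teams. A team *misses* a sample if $\Xi\mathbf u\cdot y^{\mu,e}\le z(v'')$ for all its members $\mathbf u$.

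Fix a team and an epoch, and condition on the atoms in the team's supports. Suppose that (A.2) holds for pairs of members, which is an event determined by those atoms. At most $nD$ patterns occur in the team. The inputs belonging to the other patterns are independent with law $\mathcal N(0,\varrho^2I_N)$. By Lemma A.2(2), each is missed with probability at most $1/K$.

The probability that at least $R$ of them are missed is then at most $\binom PRK^{-R}\le1/R!$. Take $R=nD^2$, which is large enough for a union bound over teams and epochs. W.h.p., every team misses at most $2ER$ samples, and this number is few.

Each pattern occurs in at most $E$ regular rows, and each symbol (D.1) contains at most $D$ patterns. So whenever at least $n(ED+1)$ rows are regular and touched, a greedy choice extracts a team from them. Choose it by a fixed rule, and let $Q_t$ be the set of samples it misses. Lemma A.3 shows that there are few steps at which this team exists and misses the presented sample.

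By Lemma A.2(1) and Markov's inequality, few samples satisfy $\max_ks\omega_k\cdot y^{\mu,e}>z(v')$. At all other steps with a team, some touched row beats every fresh row. Fresh rows therefore win few clean steps while a team exists.

When no team is chosen, fewer than $n(ED+1)+J_*$ rows have been touched. Ties touch at most $J_*$ rows in total. Counting forward from the last step without a team, we conclude that the number $Z$ of rows ever touched is few. By Lemma B.1, all other rows move negligibly.

### D.2 The loss

Split the clean wins of each row into runs, starting a new run after each of its ties and at each new epoch. There are at most $EZ+J_*$ runs. Put $D'=\lceil\log^4N\rceil$. Discard all ties and the first $D'$ steps of each run. Few steps are discarded.

At any remaining step, the winner's previous $D'$ updates were clean and belong to the current epoch. By (B.2) and (T3), its older content has been multiplied down to a negligible size. Hence

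$$
f=\sum_{i=0}^{D'-1}\eta(1-\eta)^ix^{(i)}+\text{negligible}.
$$

The samples $x^{(i)}$ and $x_t$ come from one epoch, so they have distinct patterns and orthogonal symbols. By (A.2),

$$
\mathcal L_t=\chi\Big(1+\frac\eta{2-\eta}\Big)+o(1)=\frac{2\chi}{2-\eta}+o(1).
$$

This completes the proof of Theorem 1. ∎

## Appendix E. High temperature

We prove Proposition 3. W.h.p., the matrix $W_0$ and the matrices with columns $x_t$ and $y_t$ have operator norm at most $C\sqrt N$. Also w.h.p., $|w_k(0)\cdot x_t|+|w_k(0)\cdot y_t|\le\sqrt N\log N$ for all $k$ and $t$.

Let $d_t=\max_k\|w_k(t)-w_k(0)\|$, and suppose that $d_i\le\log N$ for all $i<t$. At each step $i\le t$, we then have $|w_k\cdot x_i|+|w_k\cdot y_i|\le C\sqrt N\log N$. All logits are $o(1)$, so $p_k\le2/K$ and

$$
\|f\|\le\|W_0\|\,\|p\|_2+d_{i-1}\le C+d_{i-1}.
$$

It follows that $|(w_k-f)\cdot(f-x_i)|\le C\sqrt N\log N$, and hence $|q_k|\le1/K$.

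Now sum (4.1) over the first $t$ steps. By the operator norm bounds, the terms in $x_i$ and $y_i$ have total norm at most $C\sqrt{NT}/K\le C$. Therefore

$$
d_t\le C+\frac2K\sum_{i<t}d_i .
$$

Since $T=O(K)$, the discrete Grönwall inequality gives $d_t\le C$, which closes the induction. Thus $\|f\|=O(1)$ at every step, and $\mathcal L_t=N^{-1}\|x_t\|^2+o(1)=\chi+o(1)$. ∎
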